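\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\rect}{\operatorname{rect}}
\newcommand{\aff}{\operatorname{aff}}

\title{On the number of response regions of deep rectifier networks with sparse activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pascanu, Mont\'ufar and Bengio gave two constructions of deep rectifier networks with exponentially many response regions. With $n_0$ inputs, both use at most $n_0$ active units in each hidden layer but the last: the first on the regions that it counts, the second on every input. We study how far they can be improved when the limited resource is activity instead of width. Our main result is that a network in which no input from a cube activates more than $s_l$ units of layer $l$ has at most $25^{n_0+s_1+\cdots+s_k}$ regions in that cube, however wide its $k$ layers are. A refined bound determines the logarithm of the maximum up to an absolute constant factor, for all values of the parameters. For two inputs and $s_l=s\to\infty$, the maximum is $((4+o(1))s^2)^k$. If sparsity is required only on the regions being counted, the width $n$ matters again. For fixed $n_0\le s\le n/2$, each layer then contributes a factor of order $n^{\lfloor n_0/2\rfloor}s^{\lceil n_0/2\rceil}$, and we find its leading constant when $1\ll s\ll n$.
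\end{abstract}

\section{Introduction}

A rectifier unit that is switched off sends nothing to the next layer. A rectifier network therefore has two natural sizes: the number of units that it contains, and the number that it uses on a given input. In trained models the second can be much smaller than the first \citep{glorot,li}. One may hope that a very wide model with few active units has the flexibility of a large network at the activity of a small one.

A common measure of flexibility is the number of response regions, the pieces of the input space on which the network is affine. \citet{pascanu} showed in two ways that this number can grow exponentially with the depth. In their Theorem~1, each hidden layer of width $n$ before the last one multiplies the count by $\lfloor n/n_0\rfloor$, where $n_0$ is the number of inputs. Exactly $n_0$ units of such a layer are active on the regions that are counted, although many more can be active elsewhere. In their Theorem~2, each hidden layer before the last one computes $n_0$ absolute values and multiplies the count by $2^{n_0}$. Here no input at all activates more than $n_0$ units of the layer.

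Later work has mostly treated the width as the resource. \citet{montufar14} raised the factor per layer to $\lfloor n/n_0\rfloor^{n_0}$, with about half of the units active on a typical region, and noted the upper bound $2^N$ for $N$ hidden units. Sharper upper bounds are due to \citet{raghu}, \citet{montufar17}, \citet{serra18} and \citet{hinz}. Closest to our question is the bound of \citet{serra20}, which uses the number of active units to limit the rank of a layer, but which still grows with the number of units that can switch. \citet{cai} count regions under sparsity of the weights, which is a different constraint. \citet{awasthi} study the learnability of shallow networks with few active units on each input.

In this paper we examine both kinds of sparse activity. First, suppose that no input from a cube activates more than $s_l$ units of layer $l$. A layer of width $n$ has about $\binom{n}{s_l}$ conceivable sets of active units, so one might expect each active unit to be worth a factor polynomial in $n$. We prove that it is worth only a constant. The number of regions is at most
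\[
25^{\,n_0+s_1+\cdots+s_k},
\]
for arbitrary widths. Thus the bound $2^N$ remains true, with a larger base, if $N$ counts only the inputs and the units of each layer that can be active together. In particular, at the activity of the second construction of \citet{pascanu}, no width can raise the factor $2^{n_0}$ per layer beyond $15^{n_0}$.

Second, suppose that the network is unconstrained, but that we count only the regions with at most $s$ active units per layer. We show that the best factor per layer has order $n^{\lfloor n_0/2\rfloor}s^{\lceil n_0/2\rceil}$. At the activity of the first construction, the factor $\lfloor n/n_0\rfloor$ can therefore be raised to order $n^{\lfloor n_0/2\rfloor}$ and no further.

The reason why width stops helping in the first setting is geometric. The earlier layers cut the cube into polytopes, and a unit that is active somewhere on a polytope is active at one of its vertices. A polytope with $v$ vertices is thus cut by at most $sv$ units of the next layer. Already for a $d$-dimensional simplex, however, $s(d+1)$ arbitrary hyperplanes create too many pieces for our purpose, by a factor $d^{\Theta(d)}$. The main step is to remove this loss. We charge each new vertex to the optimum of a linear program, and show that each face of the polytope contains few such optima. The total number of vertices can then be followed through the layers.

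Section~\ref{sec:prelim} fixes the definitions and collects four lemmas. Section~\ref{sec:one} contains the geometric estimates for a single layer. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:multi}. Section~\ref{sec:some} treats models that are sparse on some regions only, and Section~\ref{sec:discussion} compares the results. The two sharp leading constants are derived in Appendix~\ref{sec:asymptotic}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{rectifier network} with $n_0$ inputs and $k$ hidden layers computes
\[
h^{(0)}=x,\qquad y^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=\rect(y^{(l)}),\qquad l=1,\dots,k,
\]
where $\rect(t)=\max\{0,t\}$ acts on each coordinate. Its output $f(x)\in\R$ is an affine function of $h^{(k)}$. Unit $i$ of layer $l$ is \emph{active} at $x$ if its pre-activation $y^{(l)}_i$ is positive. The \emph{pattern} of $x$ is the list $(T_1,\dots,T_k)$ of the sets of active units. A \emph{response region} in an open convex set $X$ is a maximal connected open subset of $X$ on which $f$ is affine.
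\end{definition}

We will estimate the following two quantities. All their arguments are positive integers.

\begin{definition}
The number $\Ucal(n_0;s_1,\dots,s_k)$ is the supremum of the number of response regions in $(0,1)^{n_0}$, over networks of arbitrary widths in which every $x\in[0,1]^{n_0}$ satisfies $|T_l|\le s_l$ for all $l$. We call these networks \emph{uniformly sparse}.

A response region in $\R^{n_0}$ is \emph{$s$-sparse} if it contains a non-empty open set on which $|T_l|\le s$ for all $l$. The number $\Scal(n_0,n,s,k)$ is the maximal number of $s$-sparse regions of a network with $k$ hidden layers of width $n$.
\end{definition}

The first lemma reduces upper bounds to counting patterns.

\begin{lemma}\label{lem:upper}
Given a non-empty open subset of each response region, one can choose a point in each subset so that the chosen points have distinct patterns.
\end{lemma}
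\begin{proof}
By induction over the layers, the inputs with a given pattern form a convex set on which $f$ is affine. There are finitely many such sets, so each of the given subsets contains an interior point of one of them. The interior of this set, intersected with $X$, is connected and hence lies in a single region. Since regions are disjoint, no pattern is chosen twice.
\end{proof}

An arbitrary perturbation of the parameters can destroy sparsity. The next lemma provides perturbations that do not.

\begin{lemma}\label{lem:perturb}
Consider a network, a compact set $X$ of inputs, and a finite set $Y\subseteq X$. There is a non-empty open set of new parameters for which
\begin{enumerate}
\item no unit is active at a point of $X$ where it was inactive before, and
\item each point of $Y$ keeps its pattern and has no vanishing pre-activation.
\end{enumerate}
\end{lemma}
\begin{proof}
Subtract $\varepsilon^{k+1-l}$ from all biases of layer $l$. Since $\rect$ is Lipschitz, the changes in the earlier layers move $y^{(l)}$ by $O(\varepsilon^{k+2-l})$, uniformly in the input. For small $\varepsilon>0$, every pre-activation is therefore strictly smaller than before, and those that were positive at a point of $Y$ stay positive there. These are strict inequalities on a compact set, so they persist for nearby parameters.
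\end{proof}

Lower bounds can also be obtained by counting patterns.

\begin{lemma}\label{lem:lower}
Suppose that the points of $Y$ have distinct patterns, and that all sets $T_l$ in these patterns are non-empty. Then the parameters in Lemma~\ref{lem:perturb} can be chosen so that the points of $Y$ lie in distinct response regions.
\end{lemma}
\begin{proof}
After the perturbation, the pattern is constant near each point of $Y$. There, $\partial f/\partial x_1$ is the sum of the products of the weights along all paths through $T_1\times\cdots\times T_k$. Distinct patterns give distinct polynomials in the weights, and we choose weights at which these polynomials take distinct values.
\end{proof}

Finally, we quote the skew form of the set-pair inequality of \citet{bollobas}.

\begin{lemma}[\citealp{frankl,kalai}]\label{lem:pairs}
Let $A_1,\dots,A_M$ be sets of size at most $r$ and $B_1,\dots,B_M$ sets of size at most $j$. If $A_p\cap B_p=\emptyset$ for all $p$, and $A_p\cap B_q\ne\emptyset$ whenever $p<q$, then $M\le\binom{j+r}{j}$.
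\end{lemma}

We write $N_j(P)$ for the number of $j$-dimensional faces of a polytope $P$, counting $P$ as a face of itself, and $v(P)=N_0(P)$. A $d$-dimensional polytope is \emph{simple} if each vertex lies in exactly $d$ facets. In that case all faces are simple, and each vertex lies in $\binom dt$ faces of dimension $t$. Hence
\begin{equation}\label{eq:simple}
N_t(P)\le\sum_{\dim G=t}v(G)=\binom dt\,v(P),
\end{equation}
where $G$ runs over the faces of $P$.

\section{One hidden layer}\label{sec:one}

The pre-activations of a single layer are affine functions $y_1,\dots,y_n$. We write $A(x)=\{i: y_i(x)>0\}$ for the set of active units.

Let $E$ be an affine subspace of dimension $j$ and $\varphi$ a linear function. We call $x\in E$ a \emph{peak} of $\varphi$ in $E$ if there is a set $B$ of $j$ units such that the functions $y_i$, $i\in B$, form a coordinate system on $E$ with origin $x$, and
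\begin{equation}\label{eq:peak}
\varphi=\varphi(x)+\sum_{i\in B}\lambda_iy_i\quad\text{on }E,\qquad\text{with all }\lambda_i>0.
\end{equation}
Thus $x$ maximizes $\varphi$ on the part of $E$ where the units of $B$ are inactive. It also minimizes $\varphi$ on the part where their pre-activations are non-negative. We will use both descriptions.

The first two propositions are known in substance. Local optima in arrangements were counted by \citet{clarkson}, and the use of set pairs in this context goes back to \citet{alon}; see also \citet{wagner}. The order of the bound in Proposition~\ref{prop:levels} is due to \citet{shor}. We include proofs of the forms that we need.

\begin{proposition}\label{prop:peaks}
At most $\binom{j+r}{j}$ peaks $x$ of $\varphi$ in $E$ satisfy $|A(x)|\le r$.
\end{proposition}
\begin{proof}
List these peaks as $x_1,\dots,x_M$ with $\varphi(x_1)\ge\cdots\ge\varphi(x_M)$, and let $B_p$ be a set as in \eqref{eq:peak} for $x_p$. Clearly $A(x_p)\cap B_p=\emptyset$. For $p<q$, equation \eqref{eq:peak} for $x_q$ gives $\sum_{i\in B_q}\lambda_iy_i(x_p)\ge0$. The terms are not all zero, because $x_p\neq x_q$. One of them is therefore positive, so $A(x_p)\cap B_q\ne\emptyset$. Now apply Lemma~\ref{lem:pairs}.
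\end{proof}

\begin{proposition}\label{prop:levels}
For $n$ affine functions on $\R^d$, the number of distinct sets $A(x)$ of size at most $s$ is at most
\[
L(d,n,s)=\sum_{j=0}^d\binom{n+d+1}{\min\{j,d-j\}}\binom{s+\max\{j,d-j\}}{s}.
\]
\end{proposition}
\begin{proof}
Choose one input for each such set. Add $d+1$ affine functions that define a simplex and are negative in its interior, which we take to contain the chosen inputs. By Lemma~\ref{lem:perturb}, we may assume that the $n+d+1$ hyperplanes are in general position and avoid these inputs. The inputs then lie in distinct bounded cells of the arrangement.

Fix a generic linear function $\varphi$. At each vertex $x$ of the arrangement, write $\varphi=\varphi(x)+\sum_i\lambda_iy_i$ in terms of the $d$ functions vanishing at $x$. No $\lambda_i$ is zero. Only one cell has $x$ as the minimum point of $\varphi$ on its closure, namely the one on which each of these $y_i$ has the sign of $\lambda_i$. So it suffices to count the vertices with $|A(x)|\le s$.

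Suppose that $j$ of the $\lambda_i$ are positive. If $j\ge d/2$, then $x$ is a peak of $\varphi$ in the $j$-dimensional subspace on which the other $d-j$ functions vanish. There are $\binom{n+d+1}{d-j}$ such subspaces, each with at most $\binom{s+j}{j}$ relevant peaks. If $j<d/2$, use $-\varphi$ instead.
\end{proof}

For $d\ge2$ this bound grows with $n$. We now ask what happens when the layer is sparse on a whole polytope.

\begin{problem}\label{prob:cut}
Suppose that $|A(x)|\le s$ at every point of a polytope $P$. How many vertices, in total, have the pieces into which the layer cuts $P$?
\end{problem}

We call the layer \emph{transversal} to $P$ if, for every face $F$ and every $x$ in its relative interior, the functions $y_i$ that vanish at $x$ have linearly independent linear parts on the affine hull $\aff F$. For any weights, this holds for almost all biases. Indeed, functions with dependent linear parts on $\aff F$ have a common zero there only if their biases satisfy a non-trivial linear equation.

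The next proposition is the key estimate. Its first step, minimizing a linear function over an intersection, is borrowed from the usual proof of the fractional Helly theorem \citep[see][Section~8.1]{matousek}.

\begin{proposition}\label{prop:nerve}
Suppose that the layer is transversal to a polytope $P$ and that $|A(x)|\le s$ on $P$. The number of sets $T$ of $t$ units for which
\[
P_T=\{x\in P: y_i(x)\ge0\text{ for all }i\in T\}
\]
is non-empty is at most $\binom st\sum_{j}\binom tjN_j(P)$.
\end{proposition}
\begin{proof}
Choose a linear function $\varphi$ such that, whenever some of the $y_i$ form a coordinate system on the affine hull of a face, all coefficients of $\varphi$ in these coordinates are non-zero. This excludes only finitely many hyperplanes in the space of linear functions.

Given $T$, let $x$ be a vertex of $P_T$ that minimizes $\varphi$. Let $F$ be the face of $P$ that contains $x$ in its relative interior, let $j=\dim F$, and let $B=\{i\in T:y_i(x)=0\}$. Since $x$ is a vertex of $P_T$, it is the only common zero on $\aff F$ of the functions indexed by $B$. By transversality, these functions form a coordinate system on $\aff F$. Hence $|B|=j$, and no other unit of the layer vanishes at $x$.

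Near $x$, the set $P_T\cap F$ is the non-negative orthant of this coordinate system. Minimality and the choice of $\varphi$ give \eqref{eq:peak}, so $x$ is a peak in $\aff F$. A small step into the open orthant stays in $P$ and activates all of $A(x)\cup B$. Therefore $|A(x)|\le s-j$.

By Proposition~\ref{prop:peaks}, each $j$-dimensional face $F$ leaves at most $\binom sj$ possibilities for $x$. The point $x$ determines $B$, and $T\setminus B$ is a subset of $A(x)$ of size $t-j$. The number of sets $T$ assigned to $F$ is thus at most
\[
\binom sj\binom{s-j}{t-j}=\binom st\binom tj .\qedhere
\]
\end{proof}

We can now answer Problem~\ref{prob:cut}. The \emph{pieces} of $P$ are the closures of the connected components of its interior after the hyperplanes $y_i=0$ have been removed. Put
\[
\gamma(d,s)=\sum_{t\ge0}\binom dt\binom st\,8^t .
\]

\begin{proposition}\label{prop:cut}
Suppose that the layer is transversal to a simple $d$-dimensional polytope $P$ and that $|A(x)|\le s$ on $P$. Then all pieces $Q$ are simple polytopes, and
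\[
\sum_Qv(Q)\le\gamma(d,s)\,v(P).
\]
\end{proposition}
\begin{proof}
Let $x$ be a vertex of a piece, lying in the relative interior of a $t$-dimensional face $G$ of $P$. It lies on $d-t$ facets of $P$ and, by transversality, on at most $t$ hyperplanes of the layer. A vertex needs at least $d$ tight constraints, so exactly $t$ units vanish at $x$, and the piece is simple. The set $T$ of these units determines $x$ within $G$. Moreover, $x$ belongs to at most $2^t$ pieces, because the signs of all other units are fixed near $x$.

Apply Proposition~\ref{prop:nerve} and \eqref{eq:simple} to $G$. The number of possible sets $T$ is at most
\[
\binom st\sum_j\binom tj^2v(G)=\binom st\binom{2t}{t}v(G)\le\binom st4^t\,v(G).
\]
Multiply by $2^t$ and sum over all faces $G$, using \eqref{eq:simple} for $P$.
\end{proof}

\section{Multiple hidden layers}\label{sec:multi}

Proposition~\ref{prop:cut} returns objects of the kind that it starts from, so it can be iterated. A sparse layer also has low rank, which lets us pass to faces of lower dimension along the way.

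\begin{proposition}\label{prop:iterate}
Let $P$ be a simple polytope of dimension $d_0$. Consider a network on $\aff P$ in which no point of $P$ activates more than $s_l$ units of layer $l$, and put $d_l=\min\{d_{l-1},s_l\}$. The number of patterns that occur on $P$ is at most
\[
v(P)\prod_{l=1}^k\binom{d_{l-1}}{d_l}\gamma(d_{l-1},s_l).
\]
\end{proposition}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Choose a set $Y\subseteq P$ with one point for each pattern. By Lemma~\ref{lem:perturb}, we may assume that no pre-activation vanishes on $Y$ and that the first layer is transversal to $P$. This preserves the sparsity hypothesis and the patterns of $Y$.

Consider a piece $Q$ created by the first layer. All points of $Y\cap Q$ have the same set $T_1$, so their patterns in layers $2,\dots,k$ are distinct. The map $h^{(1)}$ is affine on $Q$ and has at most $s_1$ non-zero coordinates there. Its rank is therefore at most $d_1$.

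For $x\in Q$, take a vertex $x'$ of the polytope $\{z\in Q:h^{(1)}(z)=h^{(1)}(x)\}$. The map $h^{(1)}$ is injective on the face of $Q$ whose relative interior contains $x'$, since otherwise $x'$ would not be a vertex. This face has dimension at most $d_1$, so $x'$ lies in a face of dimension exactly $d_1$. The points $x$ and $x'$ have the same pattern in layers $2,\dots,k$. Hence every such pattern that occurs on $Q$ occurs on a $d_1$-dimensional face $G$ of $Q$.

Each $G$ is simple. On $G$ we can absorb the affine map $h^{(1)}$ into the second layer and apply the induction hypothesis. This gives
\[
|Y|\le\sum_Q\sum_Gv(G)\prod_{l=2}^k\binom{d_{l-1}}{d_l}\gamma(d_{l-1},s_l).
\]
By \eqref{eq:simple} and Proposition~\ref{prop:cut}, $\sum_Q\sum_Gv(G)\le\binom{d_0}{d_1}\gamma(d_0,s_1)v(P)$.
\end{proof}

Before stating the main theorem, we describe the two networks that give its lower bound.

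\begin{example}\label{ex:corners}
For each corner $c$ of $[0,1]^{n_0}$, take a unit with pre-activation $\frac12-\|x-c\|_1$. This function is affine on the cube. The layer has width $2^{n_0}$, each unit is active near its own corner, and no two are active together. Appending layers that consist of one always active unit gives $2^{n_0}$ patterns with $|T_l|=1$ for all $l$.
\end{example}

\begin{example}\label{ex:saw}
The sawtooth of \citet{montufar14},
\[
\psi_m(t)=\rect(t)+2\sum_{i=1}^{m-1}(-1)^i\rect(t-i),
\]
vanishes for $t\le0$ and maps each of the intervals $(0,1),\dots,(m-1,m)$ affinely onto $(0,1)$. The function
\[
x\mapsto\psi_m(m(2x-1))+\psi_m(m(1-2x))
\]
therefore maps $2m$ subintervals of $(0,1)$ onto $(0,1)$. They have distinct non-empty sets of active units, and at most $m$ units are active at any point. For $m=1$ this is the absolute value used by \citet{pascanu}.

Let $d_l=\min\{n_0,s_1,\dots,s_l\}$. Let layer $l$ apply this function, with $m=\lfloor s_l/d_l\rfloor$, to the first $d_l$ coordinates produced by the preceding layer. The network is uniformly sparse. Every choice of subintervals is realized by some input, which gives $\prod_l(2\lfloor s_l/d_l\rfloor)^{d_l}$ patterns with all $T_l$ non-empty.
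\end{example}

\begin{theorem}\label{thm:main}
Let $d_l=\min\{n_0,s_1,\dots,s_l\}$ and $\Ucal=\Ucal(n_0;s_1,\dots,s_k)$. Then
\[
\max\Bigl\{2^{n_0},\ \prod_{l=1}^k\Bigl(2\Bigl\lfloor\frac{s_l}{d_l}\Bigr\rfloor\Bigr)^{d_l}\Bigr\}
\le\Ucal\le
24^{n_0}\prod_{l=1}^k\Bigl(\frac{25s_l}{d_l}\Bigr)^{d_l}
\le25^{\,n_0+s_1+\cdots+s_k}.
\]
The upper bounds also hold for the number of patterns on the closed cube. In particular, with absolute implied constants,
\[
\log\Ucal=\Theta\Bigl(n_0+\sum_{l=1}^kd_l\log\frac{2s_l}{d_l}\Bigr).
\]
\end{theorem}
\begin{proof}
The lower bound follows from Examples~\ref{ex:corners} and~\ref{ex:saw}, by Lemma~\ref{lem:lower} with $X=[0,1]^{n_0}$.

For the upper bound we use Lemma~\ref{lem:upper} and apply Proposition~\ref{prop:iterate} to the cube. It remains to estimate the factors. Expanding the right-hand side shows that, for every $u>0$,
\begin{equation}\label{eq:gamma}
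\gamma(d,s)\le(1+u)^d(1+8/u)^s .
\end{equation}
If $s\ge d$, we take $u=8s/d$ and obtain $\gamma(d,s)\le(9es/d)^d\le(25s/d)^d$. If $s<d$, we take $u=3$ and use $\binom ds\le3^d2^{-s}$ to obtain
\[
\binom ds\gamma(d,s)\le3^d2^{-s}\cdot4^d4^s=12^{d-s}\,24^s .
\]
In both cases, the factor of layer $l$ is at most $12^{d_{l-1}-d_l}(25s_l/d_l)^{d_l}$. The powers of $12$ multiply to at most $12^{n_0}$, and the cube has $2^{n_0}$ vertices. This proves the first upper bound. The second follows from $25r\le25^r$ for $r\ge1$.

Finally, $24\le2^5$ and $25r\le(2\lfloor r\rfloor)^6$ for $r\ge1$. The first upper bound is thus at most the eleventh power of the lower bound, which gives the last statement.
\end{proof}

Example~\ref{ex:corners} shows that the term $n_0$ is needed on a cube. It disappears if the network is sparse on the whole input space.

\begin{corollary}\label{cor:global}
If no input from $\R^{n_0}$ activates more than $s_l$ units of layer $l$, then the network has at most $25^{\,2s_1+s_2+\cdots+s_k}$ response regions, whatever its widths and its number of inputs.
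\end{corollary}
\begin{proof}
First-layer units with linearly independent weight vectors can be activated simultaneously. Hence the row space of $W^{(1)}$ has dimension at most $s_1$. Every pattern occurs in a sufficiently large cube in this space, and Theorem~\ref{thm:main} applies to that cube.
\end{proof}

For $s_l=n_0$, taking $u=\sqrt8$ in \eqref{eq:gamma} bounds the factor per layer by $(1+\sqrt8)^{2n_0}<15^{n_0}$. Suppose that the last layer is left unconstrained, as in \citet[Theorem~2]{pascanu}. By the usual bound for hyperplane arrangements, it extends each pattern in at most $\sum_{j\le n_0}\binom{n_k}{j}$ ways, where $n_k$ is its width. The number of regions is then at most
\[
2^{n_0}\,15^{(k-1)n_0}\sum_{j=0}^{n_0}\binom{n_k}{j},
\]
for any widths of the other layers. Their construction has $2^{(k-1)n_0}$ in front of the same sum.

\section{Models that are sparse on some regions}\label{sec:some}

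We now drop the constraint on the network and count its $s$-sparse regions. Throughout this section, $d=n_0$, $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$.

Let $g\colon\R^d\to\R^d$ be a rectifier layer followed by an affine map. A \emph{regular zero} of $g$ is a zero at which no pre-activation vanishes and the Jacobian is invertible. The following is the replication argument of \citet{pascanu}, with the activity recorded.

\begin{proposition}\label{prop:compose}
Suppose that $g$ has at most $n$ units and has $z$ regular zeros, at each of which at most $s$ units are active. Then $\Scal(d,n,s,k)\ge z^k$.
\end{proposition}
\begin{proof}
Pad the layer to width $n$ with inactive units. Since the Jacobian at a regular zero is invertible, some unit is active there, and no other zero has the same pattern.

By induction we construct a network with $k$ layers and $z^k$ inputs whose patterns are distinct and satisfy $1\le|T_l|\le s$. For $k=1$ we take the zeros. For the induction step, note that each zero has a neighbourhood with constant pattern whose image under $g$ contains a ball around the origin. Rescale the input of the network with $k-1$ layers so that its $z^{k-1}$ chosen points lie in all these balls, and feed it the output of $g$. Each chosen point has a preimage near each zero. Lemma~\ref{lem:lower} turns the resulting $z^k$ inputs into distinct $s$-sparse regions.
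\end{proof}

\begin{example}\label{ex:polygon}
Let $q\ge2$, and let the inequalities $\ell_1,\dots,\ell_{2q}\le0$ describe a regular polygon in $\R^2$, with the sides in cyclic order. For small $\varepsilon>0$, put
\[
g(x)=\Bigl(\sum_{j\text{ odd}}\psi_m(\ell_j(x)/\varepsilon)-\tfrac12,\ \sum_{j\text{ even}}\psi_m(\ell_j(x)/\varepsilon)-\tfrac12\Bigr).
\]
This layer has $2qm$ units. Near a corner of the polygon only two sides contribute, one odd and one even. Setting each of their arguments to one of $\frac12,\frac32,\dots,m-\frac12$ gives a regular zero. So there are $2qm^2$ regular zeros, each with at most $2m$ active units.
\end{example}

\begin{theorem}\label{thm:some}
If $d\le s\le n/2$, then for all $k$
\[
\Bigl(\frac1{2d}\Bigr)^dn^as^b\ \le\ \Scal(d,n,s,k)^{1/k}\ \le\ \Bigl(\frac{14}{d}\Bigr)^dn^as^b .
\]
\end{theorem}
\begin{proof}
Let $m=\lfloor s/d\rfloor$ and $q=\lfloor n/(dm)\rfloor\ge2$. Apply Example~\ref{ex:polygon} to $a$ disjoint pairs of coordinates. If $d$ is odd, apply $x\mapsto\psi_m(x)+\psi_m(-x)-\frac12$ to the remaining coordinate. The layer has at most $qmd\le n$ units. It has at least $(2qm^2)^a(2m)^{b-a}\ge(qm)^am^b$ regular zeros with at most $md\le s$ active units. Since $qm\ge n/(2d)$ and $m\ge s/(2d)$, Proposition~\ref{prop:compose} gives the lower bound.

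On the inputs with a given pattern in the first $l-1$ layers, the pre-activations of layer $l$ agree with $n$ affine functions on $\R^d$. By Lemma~\ref{lem:upper} and Proposition~\ref{prop:levels},
\begin{equation}\label{eq:product}
\Scal(d,n,s,k)\le L(d,n,s)^k .
\end{equation}
With $i=\min\{j,d-j\}\le a$, the $j$-th term of $L(d,n,s)$ is at most
\[
\frac{(3n)^i(2s)^{d-i}}{i!\,(d-i)!}\le\frac{6^{d/2}\,n^as^b}{j!\,(d-j)!}.
\]
Summing gives $L(d,n,s)\le(2\sqrt6)^dn^as^b/d!$. The claim follows from $d!\ge(d/e)^d$ and $2\sqrt6\,e<14$.
\end{proof}

For fixed $s=n_0$, the best factor per layer has order $n^{\lfloor n_0/2\rfloor}$. At this level of activity, the factor $\lfloor n/n_0\rfloor$ of \citet[Theorem~1]{pascanu} has the optimal order for two and three inputs, and is too small by a power of $n$ from four inputs on.

\section{Discussion and conclusions}\label{sec:discussion}

Our results can be summarized in terms of an effective width. Let $d=n_0$ be even, let $d\le s\le n/2$, and let the depth tend to infinity. In each of three settings the best factor per layer is $\Theta(w/d)^d$, with absolute constants:
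\[
w=\begin{cases}
n&\text{if all regions of an arbitrary network are counted,}\\
\sqrt{ns}&\text{if only its $s$-sparse regions are counted,}\\
s&\text{if the network is uniformly sparse, with $s_l=s$.}
\end{cases}
\]
The first line is known \citep{montufar14,montufar17}. The other two are Theorems~\ref{thm:some} and~\ref{thm:main}. A wide network can thus have many sparse regions, but only if it activates many units on other inputs of the cube. Theorem~\ref{thm:main} uses sparsity on the entire cube in an essential way, and it gives no bound for a network that is only known to be sparse on its training data.

Widths beyond the $2s$ units of Example~\ref{ex:saw} do improve the constant. With two inputs, a layer of width $2s$ contributes a factor of at most $2s^2+s+1$, whereas Appendix~\ref{sec:asymptotic} shows that the optimum for uniformly sparse layers is $(4+o(1))s^2$.

We have not determined the corresponding constant for three or more inputs. Nor have we found the best base for $s=n_0$, where the factor per layer lies between $2^{n_0}$ and $15^{n_0}$. It would be interesting to know whether the absolute value construction is optimal in this case.

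\appendix

\section{Asymptotic constants}\label{sec:asymptotic}

Here we determine the leading constant in one regime of each setting.

\begin{theorem}\label{thm:constants}
The following estimates hold uniformly in $k$.
\begin{enumerate}
\item As $s\to\infty$,
\[
\Ucal(2;s,\dots,s)^{1/k}=(4+o(1))\,s^2 .
\]
\item Fix $d$, and let $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. As $s\to\infty$ and $s/n\to0$,
\[
\Scal(d,n,s,k)^{1/k}=(1+o(1))\,\frac{1+b-a}{a!\,b!}\,n^as^b .
\]
\end{enumerate}
\end{theorem}

Both constructions replace each hyperplane of an arrangement by a thin bundle of parallel ones. Let $m=\lfloor\sqrt s\rfloor\ge4$. The \emph{bundle} with argument $t$ consists of the units $\rect(t-i)$, $i=0,\dots,m-1$. Their linear combinations include every continuous function that vanishes outside $(0,m-1)$ and is affine between consecutive integers.

Let $\chi$ and $\omega$ be the functions of this kind whose values at $1,\dots,m-2$ are $1,1,1,\dots$ and $0,1,0,\dots$, respectively. Both take values in $[0,1]$. We call the $m-3$ intervals $(1,2),\dots,(m-3,m-2)$ the \emph{laps}. On a lap, $\chi=1$ and $\omega$ is an affine bijection onto $(0,1)$.

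\begin{proof}[Proof of Theorem~\ref{thm:constants}, part 1]
\emph{Upper bound.} We sharpen Proposition~\ref{prop:cut} for a polygon $P$ with $v$ vertices. Suppose that $r$ lines of the layer meet $P$. Each of the corresponding units is active at a vertex, so $r\le sv$. Each is active on an arc of the boundary, which we orient counterclockwise. If two of the lines cross in $P$, the starting point of one arc lies inside the other arc. At a starting point at most $s-1$ units are active, so there are at most $r(s-1)$ crossings.

There are $2r$ new vertices on the boundary, each in two pieces, and each crossing is in four pieces. Hence
\[
\sum_Qv(Q)\le v+4r+4r(s-1)\le(4s^2+1)v .
\]
The number of pieces is at most $1+r+r(s-1)\le(s^2+1)v$. In the induction of Proposition~\ref{prop:iterate}, use the second estimate for the last layer and the first for the others. Starting from the square, for $s\ge2$ this gives
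\[
\Ucal(2;s,\dots,s)\le4(4s^2+1)^{k-1}(s^2+1)\le(4s^2+4)^k .
\]

\emph{The arrangement.} Let $q=m-1$, and parametrize the boundary of the unit square by arc length modulo $4$, starting at a corner. For $j=1,\dots,4q$, draw the chord from $(j+\frac12)/q$ to $(j+\frac12)/q+1$. It cuts off a closed triangle $\{\ell_j\ge0\}$ at one corner, where $\ell_j$ is affine.

If two triangles meet, then so do their boundary arcs. Pairwise intersecting arcs of length $1$ on a circle of length $4$ have their starting points in an arc of length $1$. So no point of the square lies in more than $q+1$ triangles. Chords whose indices differ cyclically by less than $q$ cross in the open square, which gives $4q(q-1)$ \emph{crossing pairs}. Both facts survive a small perturbation, so we may assume that no three lines are concurrent.

Choose $\varepsilon>0$ so small that, for each crossing pair, the intersection of the two strips $\{0\le\ell_j\le m\varepsilon\}$ lies in the open square and meets no third strip. Requiring each of the two values $\ell_j/\varepsilon$ to lie in a specified lap defines an open parallelogram, which we call a \emph{tile}. There are $z=4q(q-1)(m-3)^2$ tiles.

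\emph{The network.} Each layer passes numbers $c_j,w_j\in[0,1]$, $j=1,\dots,4q$, to the next one. They are linear combinations of its activations. The first layer consists of the bundles with arguments $t_j=\ell_j(x)/\varepsilon$, and passes on $c_j=\chi(t_j)$ and $w_j=\omega(t_j)$.

Each later layer contains one copy of these bundles for every crossing pair $I=\{i,i'\}$, $i<i'$. The arguments in this copy are
\[
t_{I,j}=\ell_j(w_i,w_{i'})/\varepsilon-M\delta_I,\qquad\text{where}\quad\delta_I=\sum_{p\in I}(1-c_p)+\sum_{p\notin I}c_p ,
\]
and $M$ exceeds all values of the $\ell_j/\varepsilon$ on the square. The layer passes on $\sum_I\chi(t_{I,j})$ and $\sum_I\omega(t_{I,j})$.

Copy $I$ can have an active unit only if $\delta_I<1$. Since $\delta_I+\delta_{I'}\ge2$ for $I\ne I'$, this happens for at most one copy. In particular, the numbers passed on are again in $[0,1]$. In that copy, bundle $j$ can have an active unit only if $\ell_j(w_i,w_{i'})>0$. Thus every layer has at most $(q+1)m\le s$ active units, on every input from the square.

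\emph{The count.} Suppose that $\delta_I=0$ and that the point $(w_i,w_{i'})$ ranges over a tile of the crossing pair $J$. Then the next layer has $\delta_J=0$, and the point read by its copy $J$ ranges over the whole open square. The same holds for the first layer, with $x$ in place of $(w_i,w_{i'})$. Hence every sequence of $k$ tiles is followed by some input.

On a tile, the two bundles of its crossing pair have between $2$ and $m-2$ active units, and these numbers identify the laps. The other bundles of the copy have $0$ or $m$ active units. Distinct sequences therefore give distinct patterns with non-empty sets $T_l$. By Lemma~\ref{lem:lower}, $\Ucal(2;s,\dots,s)\ge z^k$, and $z=(4-o(1))s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}, part 2]
The upper bound follows from \eqref{eq:product}. As $s\to\infty$ and $s/n\to0$, the sum $L(d,n,s)$ is dominated by the $1+b-a$ terms with $j\in\{a,b\}$, each of which is $(1+o(1))n^as^b/(a!\,b!)$.

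For the lower bound we use the arrangement dual to a cyclic polytope \citep{gale}. Put $K=\lfloor n/m\rfloor$, $\sigma=\lfloor s/m\rfloor$ and $t_0=\lfloor K/2\rfloor+\frac12$. Then $\sigma\to\infty$ and $\sigma/K\to0$. Identify $\R^d$ with the affine space of polynomials $p$ of degree at most $d$ with $p(t_0)=1$. Choose vectors $u_1,\dots,u_K\in\R^d$, any $d$ of which are linearly independent, and define
\[
g(p)=\sum_{j=1}^K(2\omega-\chi)\bigl(-p(j)/\varepsilon\bigr)\,u_j .
\]
This uses $Km\le n$ units.

For a set $I\subseteq\{1,\dots,K\}$ of size $d$, the values $p(i)$, $i\in I$, form a coordinate system with origin
\[
p_I(t)=\prod_{i\in I}\frac{t-i}{t_0-i}.
\]
Set each $-p(i)/\varepsilon$, $i\in I$, equal to the midpoint of a lap. For small $\varepsilon$, the resulting $(m-3)^d$ polynomials are so close to $p_I$ that the terms of $g$ with $j\notin I$ vanish identically near them. They are therefore regular zeros of $g$, and distinct sets $I$ give distinct zeros. At these zeros, only bundles with $p_I(j)\le0$ have active units. So it suffices to count the sets $I$ for which $p_I(j)\le0$ holds for at most $\sigma$ indices $j$.

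If $d$ is even, choose $a$ disjoint intervals of integers in $\{1,\dots,K\}$ that do not enclose $t_0$, each of size at least two and of total size at most $\sigma$. Let $I$ consist of their endpoints. If $d$ is odd, include one more such interval, starting at $1$ or ending at $K$, and put only its inner endpoint into $I$. In both cases there are $b$ intervals, and $p_I(j)\le0$ exactly on their union.

The $b$ sizes can be chosen in $(1+o(1))\sigma^b/b!$ ways. The left endpoints of the $a$ freely placed intervals can be chosen in $(1+o(1))K^a/a!$ ways so that they are more than $2\sigma$ away from one another and from $1$, $t_0$ and $K$. For odd $d$ there are also two choices of the end. These choices give distinct sets $I$. The number of regular zeros with at most $s$ active units is thus at least
\[
(1+o(1))\,(1+b-a)\,\frac{K^a\sigma^b}{a!\,b!}\,(m-3)^d=(1+o(1))\,\frac{1+b-a}{a!\,b!}\,n^as^b ,
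\]
and Proposition~\ref{prop:compose} gives the lower bound.
\end{proof}

\end{document}
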